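# Invasive scoring rules: the exponential price of robustness under logit noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule is *robust* if it gives the subject no reason to acquire information. Such rules were proposed for measuring the distribution of prior beliefs in a population. We show that they are exponentially inefficient at this task when reports are subject to logit noise of a known positive level. We consider a binary event, priors bounded away from 0 and 1, and smooth posterior-separable attention costs, such as entropic costs. Costs are known up to individual multipliers, which lie in a known range and may be arbitrarily correlated with the priors. To estimate the distribution of priors within Wasserstein distance $\varepsilon$, the best adaptive survey made of robust rules needs $\exp(\Theta(1/\varepsilon))$ subjects. A survey that deliberately induces learning, with one yes/no/don't-know question per subject and penalties of order $\log(1/\varepsilon)$, needs only $O(\varepsilon^{-7})$. If all subjects have the same known multiplier, the optimal sample size over all scoring rules is $\Theta(\varepsilon^{-5})$.

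KEYWORDS: Belief elicitation, robust scoring rules, rational inattention, logit choice, population beliefs, minimax estimation.

JEL CODES: C14, C83, C91, D82, D83.

## 1. Introduction

Paying people for accurate beliefs gives them a reason to go and find out. Schotter and Trevino (2014) liken this to a Heisenberg problem, in which the measurement changes what is measured. Tsakas (2018, 2020) formalized the problem in a model of rational inattention. He calls a proper scoring rule *robust* if the subject strictly prefers not to acquire information, and proves that such rules exist under posterior-separable costs. A leading application is the incentivized survey. If sampled subjects learn, their beliefs no longer represent the population, so it seems that learning must be prevented.

Robust rules prevent learning by keeping the stakes low. This is harmless if subjects respond perfectly to arbitrarily small incentives. However, a main reason for paying subjects is that careful answers take effort, and then low stakes mean noisy answers. We therefore add standard logit noise to the model and ask two questions. *How accurately can a population's beliefs be measured without changing them? Can one do better by changing them?*

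Our main result (Theorem 1) answers both questions. It concerns a binary event, priors bounded away from certainty, a known noise level, and regular attention costs that are known up to bounded individual multipliers. With $n$ subjects, the smallest worst-case error achievable with robust rules is of order $1/\log n$, even if the rules are chosen adaptively and every subject's cost is known. Without robustness, an error of order $n^{-1/7}$ is achievable, even if the multipliers are unobserved and correlated with beliefs. With a common known multiplier, the optimal error is exactly of order $n^{-1/5}$.

The negative part rests on an uncertainty principle. The curvature of the subject's value function is proportional to the Fisher information of his report, and it also measures his gain from learning. Robustness therefore caps the Fisher information. The cap forces the distribution of reports to be analytic in the prior, on a strip that the experimenter cannot narrow, so fine features of the population are exponentially hard to detect. For entropic costs we find the exact constant in the error as the noise becomes small (Theorem 2).

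The positive part uses the fact that optimal learning has a sharp boundary. A subject searches for proof of an event only if his prior exceeds a threshold. This produces a kink in his behavior, which reporting noise does not smooth out. The threshold depends on his unknown cost. However, when the stakes are drawn log-uniformly, cost and prior enter his rescaled success rate *additively*, and the cost can be removed. This yields an estimator of any smooth function of the prior. It is exactly unbiased when wrong answers are infinitely penalized, and its bias is exponentially small in a finite penalty (Theorem 3).

The closest work is that of Tsakas (2018, 2020), from whom we take the model of attention, the notion of robustness and the survey problem. His results on approximate robustness and cost uncertainty weaken the incentives until the reports are close to the priors. Our survey lets beliefs move all the way to certainty and recovers the distribution of priors statistically. Other related work is discussed in Section 6.

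Section 2 presents the model and Section 3 the main result. Sections 4 and 5 study robust and invasive surveys respectively. All proofs are in the Appendix.

## 2. Preliminaries

**Scoring rules with noisy reports.** The state space is $\Omega=\{0,1\}$, and a belief is the probability $q$ of state 1. Fix a noise level $\sigma>0$. A *scoring rule* consists of a standard Borel space $X$ of reports, a probability measure $\nu$ on $X$, and a payment $S:X\times\Omega\to\mathbb R$ such that $e^{S(\cdot,\omega)/\sigma}$ is $\nu$-integrable in both states. A battery of simultaneous questions is a single rule with a product report space.

The measure $\nu$ describes how a subject who takes no care would answer. We let the experimenter (she) choose it, although our constructions use only uniform measures on two or three reports.

Write $S(x,q):=qS(x,1)+(1-q)S(x,0)$. A risk-neutral subject (he) with belief $q$ chooses a distribution $P$ of reports to maximize $\int S(x,q)\,dP-\sigma\,\mathrm{KL}(P\|\nu)$. This is the control-cost model of logit choice (Mattsson and Weibull, 2002). His value and the $\nu$-density of his report are

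$$\phi(q)=\sigma\log\int e^{S(x,q)/\sigma}d\nu(x),\qquad p_q(x)=e^{(S(x,q)-\phi(q))/\sigma}.\tag{1}$$

The function $\phi$ is convex and continuous on $[0,1]$, and smooth on $(0,1)$.

**Costly attention.** The subject's prior $\mu$ lies in $J:=[\alpha,1-\alpha]$, where $0<\alpha<1/2$. After seeing the rule and before reporting, he chooses an *attention strategy*, i.e., a distribution $\tau$ of posteriors with mean $\mu$. He maximizes $\langle\phi,\tau\rangle:=\int\phi\,d\tau$ minus the cost

$$\kappa\big(K(\mu)-\langle K,\tau\rangle\big),\qquad \kappa\in[1,\bar\kappa].\tag{2}$$

We maintain the following assumption.

**(R) Regularity.** $K$ is continuous on $[0,1]$, with $K(0)=K(1)=0$, and is $C^3$ on $(0,1)$. Its curvature $k:=-K''$ satisfies $k_*:=\inf k>0$ and $\sup_q q(1-q)k(q)<\infty$.

Both the Shannon entropy $H$ and $q(1-q)$ satisfy (R). The last condition implies that $K$ is at most a multiple of $H$.

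The subject's problem is solved by concavifying $\psi:=\phi+\kappa K$ (Kamenica and Gentzkow, 2011). Let $\Gamma$ be the closed set on which $\psi$ equals its concave closure. If $\mu\in\Gamma$, he does not learn. Otherwise, his posteriors are the nearest points of $\Gamma$ on either side of $\mu$. Ties are thus broken in favor of less information.

**Definition 1.** A scoring rule is *robust* if $\phi+K$ is strictly concave. Equivalently, acquiring no information is uniquely optimal for every prior in $[0,1]$ and every $\kappa\ge1$. ◁

This is Tsakas's criterion applied to the value function (1). We do not also require properness, which only strengthens our negative result.

**Surveys.** A *population* is an arbitrary distribution of types $(\mu,\kappa)$ on $J\times[1,\bar\kappa]$. Let $F$ be the distribution function of its priors. The experimenter knows $(\alpha,\sigma,K,\bar\kappa)$, but observes neither types nor attention.

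A *survey* draws $n$ subjects independently and offers each a scoring rule, which may depend measurably on earlier reports and on a randomization device. The state is the same for all subjects. Given the state, their signals and reporting errors are independent. In state 1, the posterior of a subject who uses $\tau$ has distribution $(q/\mu)\,\tau(dq)$, and symmetrically in state 0.

Once the state is revealed, the experimenter announces an estimate $\hat F$. The *error* of the survey is the supremum, over populations and states, of the expected Wasserstein distance

$$\mathbb E\int_0^1|\hat F(y)-F(y)|\,dy .$$

Let $R_n$ be the infimum of the error over all surveys, and $R_n^{\rm rob}$ the infimum over surveys that use only robust rules.

It does not matter whether $\hat F$ is required to be a distribution function. Truncation to $[0,1]$ and increasing rearrangement cannot increase the $L^1$ distance to $F$ (Chernozhukov et al., 2009).

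Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\alpha,\sigma,K,\bar\kappa)$.

## 3. Main result

**Theorem 1** (Main result). *Let $\sigma>0$ and let $K$ satisfy (R). For all $n\ge2$:*

*(a) $c/\log n\le R_n^{\rm rob}\le C/\log n$.*

*(b) $c\,n^{-1/5}\le R_n\le C\,n^{-1/7}$.*

*(c) If $\bar\kappa=1$, then $c\,n^{-1/5}\le R_n\le C\,n^{-1/5}$.*

*The upper bounds in (b) and (c) are attained by non-adaptive surveys with three reports per subject, bounded rewards, and penalties of order $\log n$.*

Thus, accuracy $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ subjects if beliefs must be left unchanged, and polynomially many otherwise. The lower bounds hold even if the experimenter knows the state in advance and knows that every subject has $\kappa=1$.

## 4. Robust surveys

### 4.1. An uncertainty principle

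Let $\mathcal I(q)$ denote the Fisher information of the family $(p_q)$.

**Proposition 1.** *Every scoring rule satisfies $\sigma\mathcal I=\phi''$ on $(0,1)$. Hence, every robust rule satisfies $\sigma\mathcal I\le k$.*

For entropic costs $K=\beta H$, the bound reads

$$\mathcal I(\mu)\le\frac{\beta/\sigma}{\mu(1-\mu)} .$$

However elaborate a robust rule is, its report carries no more Fisher information than $\beta/\sigma$ tosses of a coin with bias $\mu$.

### 4.2. The price of robustness

Let $k_J:=\min_Jk$.

**Theorem 2.** *Let $K$ satisfy (R). There is a function $\chi(\sigma)\in(0,1]$, with $\chi(\sigma)\to1$ as $\sigma\to0$, such that for every $\sigma>0$,*

$$\chi(\sigma)\,\frac{\pi^2}{2}\sqrt{\frac{\sigma}{k_J}}\;\le\;\liminf_{n\to\infty}R^{\rm rob}_n\log n\;\le\;\limsup_{n\to\infty}R^{\rm rob}_n\log n\;\le\;\frac{\pi^2}{2}\sqrt{\frac{\sigma}{k_*}} .$$

*The upper bound is attained by offering each subject one bet at a random price, which he may accept or decline.*

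For $K=\beta H$ we have $k_*=k_J=4\beta$. The two bounds then match as $\sigma\to0$, with constant $\frac{\pi^2}{4}\sqrt{\sigma/\beta}$.

SKETCH OF THE PROOF. By Proposition 1, the normalizing integral in (1) has no complex zeros within a distance of about $w=\frac\pi2\sqrt{\sigma/k}$ of the real axis. Take two populations supported on interlaced grids, a distance $\pi/T$ apart. Under any robust rule, their report distributions differ by roughly $e^{-wT}$ at most. They cannot be told apart once $T$ exceeds $\log n/(2w)$. Conversely, random bets recover the frequencies below this level. □

## 5. Invasive surveys

### 5.1. Three-answer questions

The subject may answer "0", "1" or "don't know", and $\nu$ is uniform. Correctly naming state $\omega$ pays $g_\omega\in\mathbb R$, naming the wrong state pays $-L$, and "don't know" pays 0. Let $Y$ be the indicator that he names the true state. Define

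$$b_\omega:=\sigma\log(1+e^{g_\omega/\sigma}),\qquad\rho_\omega:=1-e^{-b_\omega/\sigma}.$$

Every $b_\omega>0$ corresponds to exactly one reward $g_\omega$.

Consider first the idealized penalty $L=\infty$, with $0\cdot\infty=0$. An uncertain subject answers "don't know". A subject who is certain of $\omega$ names it with probability $\rho_\omega$. Omitting the constant $-\sigma\log3$, as we do from now on, his value is

$$\phi_\infty(q)=b_0\mathbf 1\{q=0\}+b_1\mathbf 1\{q=1\}.$$

The tangent to $K$ at $t$ takes the following values at 0 and at 1:

$$A_0(t):=K(t)-tK'(t),\qquad A_1(t):=K(t)+(1-t)K'(t).$$

Both are positive, with $A_0'(t)=tk(t)$ and $A_1'(t)=-(1-t)k(t)$. Since $(1-t)A_0+tA_1=K$, we have $A_0(0+)=A_1(1-)=0$.

### 5.2. Cost uncertainty

Let $I:=[\alpha/2,1-\alpha/2]$. Fix $\lambda_0\in(0,1)$ such that

$$\lambda_0A_1(\alpha/2)\le A_1(1-\alpha),\qquad\lambda_0A_0(1-\alpha/2)\le A_0(\alpha).$$

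**Definition 2.** The *randomized question* draws $t$ uniformly from $I$ and, independently, $\log\lambda$ uniformly from $[\log\lambda_0,\log\bar\kappa]$. It then offers the three-answer question with $b_\omega=\lambda A_\omega(t)$. ◁

For $K=H$, this means $b_1=-\lambda\log t$ and $b_0=-\lambda\log(1-t)$.

**Lemma 1** (Separation). *Let $L=\infty$, and let $P(\lambda,t)$ be the probability that type $(\mu,\kappa)$ becomes certain, given state 1. For all $t\in I$,*

$$\int_{\lambda_0}^{\bar\kappa}P(\lambda,t)\,\frac{d\lambda}{\lambda}=\log\frac{\bar\kappa}{\kappa}+\int_t^1\Big(1-\frac s\mu\Big)_+\frac{k(s)}{A_1(s)}\,ds.\tag{3}$$

The first term depends on the multiplier but not on $t$. The second depends on $t$ and the prior but not on the multiplier. Hence, any weighting of $t$ that integrates to zero eliminates the multiplier.

Take a $C^3$ function $f$ on $J$, and extend it to a $C^3$ function with compact support in the interior of $I$. Define

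$$m_1(t):=\frac{A_1(t)\,(tf(t))''}{k(t)},\qquad m_0(t):=-\frac{A_0(t)\,((1-t)f(t))''}{k(t)},$$

and the observable statistic

$$\theta_f:=|I|\,\log(\bar\kappa/\lambda_0)\;m_\omega'(t)\,\frac{Y}{\rho_\omega}.\tag{4}$$

**Theorem 3.** *Let $K$ satisfy (R), and let $f$ be $C^3$ on $J$. Under the randomized question with $L=\infty$,*

$$\mathbb E(\theta_f\mid\mu,\kappa,\omega)=f(\mu)$$

*for every type and in each state. For finite $L>0$, the two sides differ by at most $C_fe^{-cL}$, where $C_f$ may also depend on $f$.*

### 5.3. Accuracy and misspecification

Applying Theorem 3 to smoothed indicator functions gives an estimator of $F$. Its accuracy degrades continuously when the model is slightly wrong.

**Proposition 2.** *Let $K$ satisfy (R).*

*(i) Suppose that each subject optimizes against his own cost function, which need not be posterior-separable. Suppose that it is uniformly within a known $\eta\ge0$ of (2), for some $\kappa\in[1,\bar\kappa]$. Then the randomized question with $L=C\log n$ yields an error of at most $C(n^{-1/7}+\eta^{1/6})$.*

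*(ii) Suppose instead that costs are given by (2), but each subject has his own unknown noise level in $[0,\bar\sigma]$. Then a survey of three-answer questions with a finite penalty attains the same bound with $\eta=\bar\sigma e^{-c/\bar\sigma}$, where $c$ and $C$ do not depend on $\bar\sigma$.*

## 6. Discussion

**Revisiting the motivation.** Tsakas (2018, Section 6) gives two reasons for wanting robustness. One is to test decision models, which requires an individual's undisturbed belief. Our results leave that reason intact, although Proposition 1 limits the attainable precision. The other is to estimate population beliefs. Learning does bias the empirical distribution of reported beliefs. However, its effect can be inverted with polynomially many subjects, whereas undoing the noise that comes with robust incentives takes exponentially many.

**Other related literature.** Logarithmic rates are familiar from deconvolution with a fixed, very smooth error distribution (Carroll and Hall, 1988; Fan, 1991), also in Wasserstein distance (Dedecker and Michel, 2013). Here the experimenter designs the error distribution, and its smoothness is forced by an incentive constraint. The coin-tossing reading of Proposition 1 relates our problem to that of learning populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019).

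Chambers and Lambert (2021) elicit priors when information arrives exogenously. Caplin et al. (2020) vary the scale of incentives to recover attention costs, whereas we vary it to eliminate them. Kristensen and Zhu (2026) and Wang (2026) study identification in discrete choice models with rational inattention.

**Borrowed tools.** The zero-free strip comes from the inequality of Mandelstam and Tamm (1945). Weighting a binary answer by the inverse density of a random price follows Lewbel (2000). The local invariance of optimal posteriors to the prior is a known property of costs of the form (2) (Caplin et al., 2022). Recovering a distribution from expectations of kinked functions is the idea of Breeden and Litzenberger (1978). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

**Scope.** Theorem 1 compares rates for a fixed $\sigma>0$, and we do not determine the sample size at which invasive surveys overtake robust ones. Without noise, a robust proper rule reveals each prior and there is no gain from learning. The invasive survey uses at least approximate knowledge of the shape $K$, whereas the robust survey of Theorem 2 needs only a lower bound on its curvature. Under limited liability, the penalty requires a participation fee of order $\log n$. Finally, for $\bar\kappa>1$ we leave the optimal exponent open between $1/7$ and $1/5$.

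## A. Proofs of Section 4

### A.1. Intermediate results

Let $D(x):=(S(x,1)-S(x,0))/\sigma$, and write $\mathbb E_q$ for expectation under $p_q$.

**Proof of Proposition 1.** Differentiating (1) gives $\phi'=\sigma\mathbb E_qD$, $\phi''=\sigma\operatorname{Var}_qD$ and $\partial_q\log p_q=D-\mathbb E_qD$. Hence $\mathcal I=\operatorname{Var}_qD=\phi''/\sigma$. Robustness implies $\phi''\le k$. □

**Lemma A1.** *Let $\kappa=1$ and $M:=e^{\max K/\sigma}$. For every scoring rule, if $q\in\Gamma$ and $0\le a\le q\le b\le1$, then $p_q\le M(p_a+p_b)$.*

PROOF. Write $q=\xi a+(1-\xi)b$ with $\xi\in[0,1]$. By (1),

$$p_q=p_a^{\xi}\,p_b^{1-\xi}\exp\frac{\xi\phi(a)+(1-\xi)\phi(b)-\phi(q)}{\sigma}.\tag{A.1}$$

Since $q\in\Gamma$, we have $\xi\psi(a)+(1-\xi)\psi(b)\le\psi(q)$. As $K\ge0$, the numerator in the exponent is at most $K(q)$. □

**Lemma A2.** *Let $[a,b]\subseteq J$, $v^2:=\max_{[a,b]}k/\sigma$ and $0<w<\pi/(2v)$. For every robust rule and every $x$, the function $q\mapsto p_q(x)$ extends holomorphically to a neighborhood of the rectangle $[a,b]+i[-w,w]$. On this rectangle,*

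$$|p_z(x)|\le\frac{M}{\cos(vw)}\big(p_a(x)+p_b(x)\big).$$

PROOF. The function $Z(z):=\int e^{S(x,z)/\sigma}d\nu$ is holomorphic for $0<\operatorname{Re}z<1$, and $Z(q+iy)=Z(q)\,\mathbb E_qe^{iyD}$.

Fix $q\in[a,b]$. The curve $y\mapsto e^{iy(D-\mathbb E_qD)}$ lies on the unit sphere of $L^2(p_q\nu)$ and starts at the constant 1. By Proposition 1, its speed is at most $v$. Its angle with 1 is therefore at most $v|y|$. For $|y|\le w$, this gives $|\mathbb E_qe^{iyD}|\ge\cos(vw)>0$.

So $p_z=e^{S(\cdot,z)/\sigma}/Z(z)$ is holomorphic near the rectangle, with $|p_{q+iy}|\le p_q/\cos(vw)$. Lemma A1 completes the proof, since $\Gamma=[0,1]$ for a robust rule. □

### A.2. Proof of Theorem 2: Lower bound

Let all subjects have $\kappa=1$. Fix $[a,b]=[\mu_0-\ell,\mu_0+\ell]\subseteq J$ with $\ell>0$, and take $v$ as in Lemma A2. Fix $0<w<\min\{\pi/(2v),\ell\}$, and set $w':=w(1-w^2/\ell^2)$. Constants in this proof may depend on these choices, but not on the rule.

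STEP 1: For a large integer $m$, let $T:=(m+\frac12)\pi/\ell$. For $|j|\le m$, define

$$\mu_j:=\mu_0+j\pi/T,\qquad e_j:=\exp\big(-wT(\mu_j-\mu_0)^2/\ell^2\big).$$

Let $U$ be holomorphic near the rectangle of Lemma A2. By the residue theorem,

$$\sum_{|j|\le m}(-1)^je_jU(\mu_j)=\frac1{2\pi i}\oint U(\mu_0+z)\,e^{-wTz^2/\ell^2}\frac{T}{\sin Tz}\,dz,$$

where the contour is the boundary of $[-\ell,\ell]+i[-w,w]$.

On the horizontal sides, $|\sin Tz|\ge\sinh wT$ and the exponential has modulus at most $e^{w^3T/\ell^2}$. On the vertical sides, $|\sin Tz|\ge1$ and the exponential has modulus at most $e^{-w'T}$. Hence, the sum has modulus at most $\delta_T\sup|U|$, where $\delta_T:=CTe^{-w'T}$.

STEP 2: Let $G^+$ and $G^-$ be the probability measures with weights proportional to $e_j$ at the points $\mu_j$, for even and odd $j$ respectively. The even weights sum to at least $e_0=1$. By Step 1 with $U=1$, the even and odd sums differ by at most $\delta_T$. Therefore,

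$$\Big|\int U\,d(G^+-G^-)\Big|\le2\delta_T\sup|U|.$$

Let $F^\pm$ put weight $1-1/T$ on $G^\pm$, and weight $1/(2T)$ on each of $a$ and $b$. The supports of $G^+$ and $G^-$ are $\pi/T$ apart, so

$$\|F^+-F^-\|_1\ge(1-1/T)\,\pi/T .$$

For any robust rule, let $Q^\pm$ be the report density under $F^\pm$. Lemma A2 gives $|Q^+-Q^-|\le C\delta_T(p_a+p_b)$. Moreover, $Q^-\ge(p_a+p_b)/(2T)$. Thus,

$$\mathrm{KL}(Q^+\|Q^-)\le\int\frac{(Q^+-Q^-)^2}{Q^-}\,d\nu\le CT^3e^{-2w'T}.$$

STEP 3: The last bound is uniform over robust rules. By the chain rule, the laws of the entire record of any adaptive robust survey under $F^+$ and $F^-$ have divergence at most $CnT^3e^{-2w'T}$.

Fix $\epsilon>0$, and choose $m$ so that $T\sim(1+\epsilon)\log n/(2w')$. The divergence tends to 0, and by Pinsker's inequality so does the total variation distance $\mathrm{TV}$. For any estimator, the expected losses under $F^+$ and $F^-$ sum to at least $\|F^+-F^-\|_1(1-\mathrm{TV})$. Hence $R_n^{\rm rob}\ge(1-o(1))\pi/(2T)$. Letting $\epsilon\to0$ gives

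$$\liminf_n R_n^{\rm rob}\log n\ge\pi w'>0 .$$

Finally, choose $[a,b]$, independently of $\sigma$, so that $\max_{[a,b]}k$ is as close to $k_J$ as we like. For small $\sigma$ we have $\pi/(2v)<\ell$, so we may let $w\uparrow\pi/(2v)$. Then $w'/w=1-O(\sigma)$, which yields $\chi(\sigma)\to1$.

### A.3. Proof of Theorem 2: Upper bound

STEP 1: Let $\gamma:=2\sqrt{\sigma k_*}$ and $w:=\pi\sigma/\gamma=\frac\pi2\sqrt{\sigma/k_*}$. Draw a price $t\in\mathbb R$ with density $(1+|t|)^{-3}$. Declining pays 0, accepting pays $\gamma(\omega-t)$, and $\nu$ is uniform. Then $\phi''(q)\le\gamma^2/(4\sigma)=k_*$, with equality only at $q=t$. So the rule is robust.

Let $W$ indicate acceptance. Given $(\mu,t)$, it is distributed as $\mathbf 1\{\mu+\xi>t\}$, where $\xi$ is logistic with characteristic function $wu/\sinh wu$. For every real $z$,

$$\cos uz=1-u\int\sin(ut)\big(\mathbf 1\{z>t\}-\mathbf 1\{t<0\}\big)\,dt .$$

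Consequently,

$$\frac{\sinh wu}{wu}\Big(1-u\sin(ut)\,\big(W-\mathbf 1\{t<0\}\big)(1+|t|)^3\Big)$$

is an unbiased estimator of $\cos u\mu$. The probability that $W\ne\mathbf 1\{t<0\}$ decays exponentially in $|t|$, uniformly in $\mu$. So for $u\ge\pi$, the sample mean $\hat c(u)$ estimates $\int\cos u\mu\,dF$ with standard deviation at most $Ce^{wu}/\sqrt n$.

STEP 2: Let $B$ be the 2-periodic function equal to $(1-x)/2$ on $(0,2)$. We use a classical result of Favard (1937); see also Vaaler (1985). For each $m\ge1$, there is a polynomial $B_m(x)=\sum_{1\le j<m}\beta_j\sin\pi jx$ with

$$\int_{-1}^1|B-B_m|=\frac1{2m}.$$

In particular, $|\beta_j|\le\int_{-1}^1|B_m|\le1$. For distinct $y,\mu\in(0,1)$, direct substitution gives

$$\mathbf 1\{\mu\le y\}=y+B(y-\mu)+B(y+\mu).$$

Since $|B-B_m|$ is even, replacing $B$ by $B_m$ changes the right-hand side by at most $1/(2m)$ in $L^1([0,1],dy)$. Therefore, the estimator

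$$\hat F(y):=y+2\sum_{1\le j<m}\beta_j\sin(\pi jy)\,\hat c(\pi j)$$

has error at most $1/(2m)+Cme^{\pi wm}/\sqrt n$. Take $m\sim(1-\epsilon)\log n/(2\pi w)$ and let $\epsilon\to0$. This gives $\limsup_nR_n^{\rm rob}\log n\le\pi w$. □

## B. Proofs of Section 5

We argue in state 1. State 0 follows by the reflection $q\mapsto1-q$.

### B.1. Intermediate results

**Lemma B1.** *Let $L=\infty$, and suppose that $b_0=\kappa A_0(s_0)$ and $b_1=\kappa A_1(s)$ with $0<s_0<s<1$. Given state 1, type $(\mu,\kappa)$ becomes certain with probability $(1-s/\mu)_+/(1-s)$.*

PROOF. Consider the function that equals $\kappa K$ on $[s_0,s]$ and continues along its tangents on both sides. It is concave, majorizes $\phi_\infty+\kappa K$, and touches it exactly on $\{0\}\cup[s_0,s]\cup\{1\}$. It is affine between consecutive touching points, so it is the concave closure.

If $\mu\le s$, the posterior is never 1. If $\mu>s$, it equals 1 with subjective probability $(\mu-s)/(1-s)$. Conditioning on state 1 divides this probability by $\mu$. □

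**Proof of Lemma 1.** The line through $(0,b_0)$ and $(1,b_1)$ is tangent to $\lambda K$ at $t$. If $\lambda>\kappa$, it lies strictly above $\kappa K$, so the subject learns the state. These values of $\lambda$ contribute $\log(\bar\kappa/\kappa)$.

If $\lambda<\kappa$, Lemma B1 applies with $s_0<t<s$, where $A_1(s)=\lambda A_1(t)/\kappa$. Thus,

$$\frac{d\lambda}\lambda=-\frac{(1-s)k(s)}{A_1(s)}\,ds .$$

As $\lambda$ falls from $\kappa$ to $\lambda_0$, the threshold $s$ rises from $t$ to a value of at least $1-\alpha\ge\mu$, by the choice of $\lambda_0$. Changing variables gives the second term of (3). □

Let $V_L(g)$ be the subject's maximal expected payoff, net of all costs, at rewards $g=(g_0,g_1)$.

**Lemma B2.** *Uniformly over types and over $g$ in a fixed compact set, $0\le V_L-V_\infty\le Ce^{-cL}$. The constants may depend on that set.*

PROOF. We may assume that $L$ is large. The first inequality holds because

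$$\phi_L(q)=\sigma\log\big(1+e^{(qg_1-(1-q)L)/\sigma}+e^{((1-q)g_0-qL)/\sigma}\big)\ge\phi_\infty(q).$$

Let $\bar\psi$ be the concave closure of $\phi_\infty+\kappa K$. By Jensen's inequality, it suffices to show that $E:=\phi_L+\kappa K-\bar\psi\le Ce^{-cL}$ on $[0,1]$. By symmetry, take $q=1-u$ with $u\le1/2$. Then

$$\phi_L(q)\le\sigma\log\big(1+e^{(g_1-uL/2)/\sigma}\big)+Ce^{-L/(2\sigma)}.\tag{B.1}$$

The first term is at most $b_1-c_1\min\{uL,1\}$ for some $c_1>0$. Also, $\bar\psi(q)\ge(1-u)b_1$, and (R) gives $\kappa K(q)\le Cu\log(e/u)$. Hence, for some $C_1$,

$$E(q)\le C_1u\log(e/u)-c_1\min\{uL,1\}+Ce^{-L/(2\sigma)}.$$

Fix $u_0\in(0,1/2)$ with $C_1u_0\log(e/u_0)\le c_1$. There are three cases.

- If $1/L\le u\le u_0$, the first two terms sum to at most 0.
- If $u<1/L$, they sum to at most $C_1e^{-c_1L/C_1}$, because $u\log(e/u)-au\le e^{-a}$ for every $a$.
- If $u>u_0$, then $\bar\psi\ge\kappa K$ and (B.1) give $E(q)\le Ce^{-u_0L/(2\sigma)}$. □

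The next lemma turns closeness of values into closeness of behavior. Its two subjects may differ in their attention costs, noise levels and penalties.

**Lemma B3.** *Take two optimizing subjects with the same prior $\mu\in J$. Suppose that their values $V$ and $\tilde V$ differ by at most $\delta$ on a fixed neighborhood of a compact rectangle $\mathcal G_0\times\mathcal G_1$ of rewards. Let $r(g)$ and $\tilde r(g)$ be their probabilities of $Y=1$ given state 1. Then, for every $g_0\in\mathcal G_0$,*

$$\int_{\mathcal G_1}|r-\tilde r|\,dg_1\le C\sqrt\delta,$$

*where $C$ depends only on $\alpha$, the rectangle and the neighborhood.*

PROOF. For fixed attention and reporting strategies, the payoff is affine in $g_1$, with slope $\mu\Pr(Y=1\mid\omega=1)$. So $V$ is convex in $g_1$ with subgradient $\mu r\in[0,1]$, and likewise for $\tilde V$. In particular, $\tilde r$ is nondecreasing in $g_1$.

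Comparing difference quotients with a small step $d>0$ gives

$$\tilde r(g_1-d)-\frac{2\delta}{\mu d}\le r(g_1)\le\tilde r(g_1+d)+\frac{2\delta}{\mu d}.$$

Thus, $|r-\tilde r|\le\tilde r(g_1+d)-\tilde r(g_1-d)+2\delta/(\mu d)$. The integral of the right-hand side is at most $2d+C\delta/d$. For small $\delta>0$, take $d=\sqrt\delta$, and for $\delta=0$ let $d\to0$. For $\delta$ bounded away from 0, the claim is trivial. □

Under the randomized question, $g$ has a bounded density with compact support. Indeed, the map $(\lambda,t)\mapsto(b_0,b_1)$ is injective, because $A_0/A_1$ is strictly increasing. Its Jacobian has modulus $\lambda k(t)K(t)\ge c$, and $b_\omega\mapsto g_\omega$ is a diffeomorphism. Lemma B3 therefore implies

$$\mathbb E\,|r(g)-\tilde r(g)|\le C\sqrt\delta .\tag{B.2}$$

### B.2. Proof of Theorem 3: Unbiased estimation

Let $L=\infty$. Then $\mathbb E(Y/\rho_1\mid\lambda,t)=P(\lambda,t)$. So $\mathbb E\theta_f$ is the integral over $I$ of $m_1'(t)$ times the right-hand side of (3). Since $m_1$ vanishes near the endpoints of $I$, integration by parts gives

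$$\mathbb E\theta_f=\int_Im_1(t)\Big(1-\frac t\mu\Big)_+\frac{k(t)}{A_1(t)}\,dt=\frac1\mu\int_0^\mu(tf(t))''(\mu-t)\,dt=f(\mu).$$

For finite $L$, the coefficient of $Y$ in (4) is bounded. The claim then follows from Lemma B2 and (B.2). □

### B.3. Proof of Proposition 2: Accuracy and misspecification

(i) Fix a smooth function $\zeta$ that equals 1 on $J$ and has compact support in the interior of $I$. Fix a smooth nondecreasing $\Phi$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. For $0<h\le1$, let

$$f_y(\mu):=\zeta(\mu)\,\Phi\big((y-\mu)/h\big),$$

and let $\hat F(y)$ be the sample mean of $\theta_{f_y}$. The coefficient of $Y$ in $\theta_{f_y}$ has modulus at most

$$C\big(1+h^{-3}\mathbf 1\{|t-y|\le h\}\big).\tag{B.3}$$

We bound three sources of error, each integrated over $y\in[0,1]$.

- *Smoothing.* For $\mu\in J$, we have $\int_0^1|f_y(\mu)-\mathbf 1\{\mu\le y\}|\,dy\le2h$.
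- *Sampling.* By (B.3), $\mathbb E\theta_{f_y}^2\le Ch^{-5}$. This contributes at most $Ch^{-5/2}n^{-1/2}$.
- *Departure from the idealized subject.* By Lemma B2, each subject's value is within $\delta=\eta+Ce^{-cL}$ of $V_\infty$. The integral of (B.3) over $y$ is at most $Ch^{-2}$. By (B.2) and Theorem 3, this contributes at most $Ch^{-2}\sqrt\delta$.

Choose $L=C\log n$ so that $\delta\le\eta+1/n$. The error is then at most

$$C\big(h+h^{-5/2}n^{-1/2}+h^{-2}\sqrt\eta\big).$$

For $\eta\le1$, take $h=\max\{n^{-1/7},\eta^{1/6}\}$. For $\eta>1$, the claim is trivial.

(ii) Use the question designed for noise-free subjects, with $g_\omega=b_\omega=\lambda A_\omega(t)$ and $\rho_\omega=1$. Lemma 1 and the exact identity in Theorem 3 hold for a noise-free subject with $L=\infty$, by the same proofs. Let $V^0$ be his value.

With the constant $-\sigma\log 3$ omitted, $\phi_L$ is nondecreasing in $\sigma$. So an actual subject's value lies between $V^0$ and the value $V_L$ at noise level $\bar\sigma$. On a fixed neighborhood of the rewards used we have $g_\omega\ge c$, and hence

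$$0\le\bar\sigma\log(1+e^{g_\omega/\bar\sigma})-g_\omega\le\bar\sigma e^{-c/\bar\sigma}.$$

By Lemma B2, for large enough $L$ the actual value is within $\bar\sigma e^{-c/\bar\sigma}+1/n$ of $V^0$. The argument for (i) now applies, and its constants do not involve $\bar\sigma$. □

## C. Proof of Theorem 1

Part (a) follows from Theorem 2, since $R_n^{\rm rob}$ is nonincreasing in $n$ and at most 1. The upper bound in (b) is Proposition 2(i) with $\eta=0$. It remains to prove the two bounds of order $n^{-1/5}$.

### C.1. Upper bound for a known multiplier

Let $\bar\kappa=1$. Offer half of the subjects the three-answer question with $b_0=A_0(\alpha/2)/2$ and $b_1=A_1(t)$, where $t$ is uniform on $I$. Offer the other half the reflected question. Use the first half if the state is 1, and the second half otherwise.

In state 1 and for $L=\infty$, Lemma B1 applies with $s=t$. As in Section B.2, the statistic

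$$|I|\,(1-t)\,(tf(t))''\,Y/\rho_1$$

has expectation $f(\mu)$. For $f=f_y$, the coefficient of $Y$ satisfies (B.3) with $h^{-2}$ in place of $h^{-3}$. Since $g_0$ is fixed and $g_1$ has a bounded density, Lemma B3 again gives (B.2).

With $L=C\log n$, the argument of Section B.3 bounds the error by $C(h+h^{-3/2}n^{-1/2})$. Take $h=n^{-1/5}$.

### C.2. Lower bound for all surveys

Let the state be 1, and let all subjects have $\kappa=1$. Fix any scoring rule. Set $v(q):=qp_q$, and let $u$ be the linear interpolation of $v$ between the points of $\Gamma$. A subject with prior $\mu$ then has report density $u(\mu)/\mu$. Define

$$Q:=\frac12\Big(\frac{u(\alpha)}{\alpha}+\frac{u(1-\alpha)}{1-\alpha}\Big),\qquad\|G\|^2:=\int\frac{G^2}{Q}\,d\nu .$$

Let $d:=(1/2-\alpha)/2$ and $J':=[1/2-d,1/2+d]$. Partition $J'$ into $m$ blocks $[x_j-h,x_j+h]$, where $h=d/m$. Write $\Delta_ju:=u(x_j+h)-2u(x_j)+u(x_j-h)$.

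**Lemma C1.** *$\sum_j\|\Delta_ju\|\le Ch$, where $C$ depends neither on the rule nor on $m$.*

PROOF. If $\Gamma\cap J=\emptyset$, then $u$ is affine on $J$ and the sum is 0. Otherwise, let $a$ and $b$ be the smallest and largest points of $\Gamma\cap J$.

STEP 1: Take $q\in\Gamma\cap J$. All posteriors of prior $\alpha$ are at most $q$, and all posteriors of prior $1-\alpha$ are at least $q$. Averaging Lemma A1 over these posteriors, with their probabilities given state 1, yields $p_q\le2MQ$.

STEP 2: Subtracting a function of the state from $S$ changes neither $(p_q)$ nor $\Gamma$. We may therefore assume that $\phi(a)=\phi'(a)=0$. Since $a\in\Gamma$, the tangent to $\psi$ at $a$ lies above $\psi$. Hence, for all $y\in[0,1]$,

$$0\le\phi(y)\le K(a)+K'(a)(y-a)-K(y)\le C .$$

For $y\in[a,b]$, it follows that $\mathbb E_ye^{\pm\alpha D}=e^{(\phi(y\pm\alpha)-\phi(y))/\sigma}\le C$, and so $\mathbb E_yD^4\le C$. By (A.1) and Step 1, we also have $p_y\le C(p_a+p_b)\le CQ$.

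Differentiating (1) shows that $|v(y)|$, $|v'(y)|$ and $|v''(y)|$ are at most $C(1+D^2)p_y$. Their norms are therefore at most $C$ on $[a,b]$.

STEP 3: The function $u$ is affine on $[\alpha,a]$. If $a>\min J'$, let $s_-$ be its slope there. In that case $a-\alpha\ge d$, $\|u(\alpha)\|\le2$ and $\|u(a)\|\le C$, so $\|s_-\|\le C$. If $a\le\min J'$, set $s_-:=0$. Define $s_+$ in the same way on $[b,1-\alpha]$.

Let $c_s$ be the linear interpolation of $y\mapsto(y-s)_+$ between the points of $\Gamma\cap[a,b]$. It is convex, with slopes in $[0,1]$. Let $\bar y$ be the point of $[a,b]$ nearest to $y$. Interpolating Taylor's formula for $v$ gives, for $y\in J'$,

$$u(y)=v(a)+(\bar y-a)v'(a)+\int_a^bc_s(\bar y)\,v''(s)\,ds-(a-y)_+\,s_-+(y-b)_+\,s_+ .$$

Each scalar coefficient is a Lipschitz function of $y$ whose derivative has total variation at most 2. Its absolute second differences over the blocks therefore sum to at most $2h$. The triangle inequality completes the proof. □

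We now construct a population $F_e$ for each $e\in\{0,1\}^m$. It has mass $1/4$ at each of $\alpha$ and $1-\alpha$, and mass $1/(2m)$ assigned to each block. If $e_j=0$, the mass of block $j$ sits at $x_j$. If $e_j=1$, it is split between $x_j\pm h$ in proportions $(x_j\pm h)/(2x_j)$.

Let $Q_e$ be the resulting report density, and let $e^j$ be $e$ with coordinate $j$ switched. Then

$$Q_e\ge Q/2,\qquad Q_{e^j}-Q_e=\pm\frac{\Delta_ju}{4mx_j}.$$

By Lemma C1, for every rule and every $e$,

$$\sum_j\mathrm{KL}(Q_e\|Q_{e^j})\le\frac C{m^2}\sum_j\|\Delta_ju\|^2\le\frac C{m^4}.$$

Let $\mathbb P_e$ be the law of the record of an adaptive survey under $F_e$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_e\|\mathbb P_{e^j})\le Cn/m^4$. Take $m=\lceil C'n^{1/5}\rceil$ with $C'$ large. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_e,\mathbb P_{e^j})$ over $j$ is at most $1/2$.

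On block $j$, the distribution functions $F_e$ and $F_{e^j}$ are at $L^1$ distance $h/(2m)$. For any estimator, the expected losses on this block under $e$ and $e^j$ therefore sum to at least

$$\frac h{2m}\big(1-\mathrm{TV}(\mathbb P_e,\mathbb P_{e^j})\big).$$

Summing over $j$ and averaging over $e$ shows that the error is at least $h/8\ge c\,n^{-1/5}$. This proves the lower bounds in (b) and (c). □
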